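# A Log-Squared Lower Bound for Deterministic Distributed Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuhn and Wattenhofer round fractional covering and packing solutions in a constant number of rounds, using random bits. We show that without random bits this takes $\Omega(\log^2\Delta)$ rounds on sufficiently large networks, where $\Delta$ is the number of variables per constraint. The bound holds with unbounded messages, even if all nodes know an optimal fractional solution. It applies to every constant approximation of matching in hypergraphs of rank three, which shows that the dependence on $\Delta$ in the known $O(\log^2\Delta+\log^* n)$ algorithm is optimal. It also applies to set cover with sets of any fixed size $r\ge3$, for every constant ratio below $r/2$. On $\Delta$-regular graphs, we obtain a deterministic lower bound of $\Omega(\log^2\Delta/\log\log\Delta)$ for polylogarithmic approximation of minimum dominating set. The networks we need have size a tower of constant height in $\Delta$.

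## 1 Introduction

A distributed algorithm based on LP relaxation has to solve a linear program and then round the solution. In the work of Kuhn and Wattenhofer [19], nearly all the time goes into the first task. If the matrix has 0/1 entries and each variable occurs in at most $r$ constraints, their rounding takes a constant number of rounds. In expectation, it loses a factor $O(\log r)$ for covering and $O(r)$ for packing. They close their section on rounding by remarking that it cannot be made both deterministic and local.

This paper asks how many rounds determinism costs. Deterministic rounding algorithms have since been found, and for general $r$ their running times contain a term $\log^2\Delta$, where $\Delta$ is the number of variables per constraint. They double the fractional values $\log\Delta$ times and spend about $\log\Delta$ rounds on each doubling. We show that no deterministic algorithm can avoid this product.

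Our instances are $\Delta$-regular hypergraphs of rank $r$, with a variable for each hyperedge and a constraint for each node. The value $1/\Delta$ on every variable is optimal for both the covering and the packing LP, so only the rounding remains to be done. Suppose that every node picks one of its hyperedges after $t\ge\ln\Delta$ deterministic rounds. Our main theorem gives an instance in which, apart from a fraction
$$O\big(r\,e^{-\Omega(\log^2\Delta/t)}\big)$$
of the nodes, no three nodes pick the same hyperedge.

This has three consequences for deterministic algorithms. Let $2\le\alpha\le\Delta^{c}$ for a small constant $c$.

- An $\alpha$-approximate matching in rank three needs $\Omega(\log^2\Delta/\log\alpha)$ rounds. On regular instances, this trade-off is optimal up to terms involving $\log^*$.
- For set cover with sets of fixed size $r\ge3$, every constant ratio below $r/2$ needs $\Omega(\log^2\Delta)$ rounds. For large $r$, this includes the ratio $O(\log r)$ of randomized rounding.
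- A dominating set of size at most $\alpha N/\Delta$ in a $\Delta$-regular graph with $N$ nodes needs $\Omega(\log^2\Delta/\log\alpha)$ rounds.

All of these bounds require the network size $n$ to exceed a tower of constant height in $\Delta$. They therefore hold with $\log^*n=\log^*\Delta+O(1)$, and the $\Omega(\log^2\Delta)$ bounds exclude running times of the form $o(\log^2\Delta)+O(\log^* n)$. As functions of $n$ alone, they are weak.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes a random process that grows instances, and Section 5 steers it against a given algorithm. Section 6 derives the bounds for covering and packing, and Section 7 lists open questions.

## 2 Related Work

Ghaffari, Kuhn, and Maus [14] identified rounding as the central obstacle to fast deterministic algorithms. Fischer [9] obtained a constant approximation of graph matching in $O(\log^2\Delta+\log^*n)$ rounds, and hypergraph matchings were rounded in [10, 16]. Building on [13], Faour et al. [8] gave an $(r+\varepsilon)$-approximation of matching in fixed rank $r$ in $O(\log^2\Delta+\log^*n)$ rounds. They also gave an $O(\log r)$-approximation of set cover in $\tilde O(\log r\log^2\Delta+\log^*n)$ rounds.

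For bipartite graphs, a recent preprint [23, Lemma 3.1] computes a constant approximation of matching in $O(\log^{3/2}\Delta\,(\log\log\Delta)^2+\sqrt{\log\Delta}\,\log^*n)$ rounds. Our result shows that this speed-up does not extend to rank three.

To our knowledge, two kinds of lower bounds were available for approximation ratios in this range. The bound $\Omega(\log\Delta/\log\log\Delta)$ of Kuhn, Moscibroda, and Wattenhofer [18] concerns the difficulty of solving the LP, and says nothing once a fractional solution is given. Arguments from symmetry breaking exclude constant time or give $\Omega(\log^*n)$ [5, 15, 20]. Stronger bounds are known for maximal solutions [3] and for smaller approximation ratios [4, 11].

Several of our tools have precedents. Removing identifiers by a Ramsey argument is due to Naor and Stockmeyer [21]. We use Erdős's partite argument [7] for this, to keep $n$ small. Passing from frequencies of local types to a finite graph is familiar from limits of graphs of large girth [6]. Khoury and Schild [17] study an algorithm through conditional probabilities given smaller views. Lemma 5.1 uses a randomized form of Markov's inequality (see [22]), and Lemma 5.5 rests on a simple hypercontractive inequality in the sense of [1]. We prove the forms that we need.

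## 3 Model and Notation

An *instance* is a hypergraph whose $n$ nodes are divided into parts $1,\dots,r$. Each hyperedge has one node in each part, each node lies in $\Delta$ hyperedges, and two nodes share at most one hyperedge. Nodes have distinct identifiers from $[n]=\{1,\dots,n\}$ and number their hyperedges by *ports* $1,\dots,\Delta$. They know $n$, $r$, $\Delta$, and their own part.

A *matching* is a set of disjoint hyperedges, and a *cover* is a set of hyperedges containing every node. Both LP relaxations have value $n/r$. In the notation of [19], the covering problem has $\Delta_p=r$ and the packing problem has $\Delta_d=r$.

In one round, nodes that share a hyperedge exchange messages of arbitrary size. The *view* of radius $t$ of a node is its radius-$t$ ball in the universal cover, which is a hypertree marked with parts, ports, and identifiers. The output of a deterministic $t$-round algorithm is a function of this view.

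In [19], the variables are processors as well. Such a processor can be simulated by its node in part 1, with an $O(\log n)$-bit identifier formed from that node's identifier and port. Our lower bounds therefore carry over to that model.

For most of the proof, identifiers are replaced by *colors* from $[q]$, which may repeat. A colored view is *rainbow* if all its nodes have different colors.

## 4 Growing an Instance

We follow one hyperedge while its surroundings are revealed in $T=r(t+3)$ steps. Step $j$ belongs to the part $a\equiv j\pmod r$. In this step, the node of part $a$ learns the current state of all its hyperedges. These states are correlated through a *label* $Y_j$ that they share. In addition, each hyperedge receives a private *note* $O_j$. Labels and notes come from finite sets and are invisible to the algorithm. Each step has a prescribed label distribution $\nu_j$, in which every label has probability at least $\zeta>0$.

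**States.** There is one trivial state $m_0$, and we put $m_i=m_0$ for $i<0$. A *type* of step $j\geq1$ is a tuple
$$\sigma=\big(\sigma^-,\,Y,\,(m^{(l)},O^{(l)})_{l\in[\Delta]}\big).$$
Here $Y$ is a label, the $O^{(l)}$ are notes, and the $m^{(l)}$ are states of step $j-1$. A *state* of step $j$ is a pair $m_j=(\sigma,k)$ with $k\in[\Delta]$. Its predecessor is $m^{(k)}$, so it determines all of $m_0,\dots,m_{j-1}$. If $j\le r$, then $\sigma^-$ is a color. Otherwise, $\sigma^-$ is a type of step $j-r$, and we require that $m^{(l)}$ descends from the state $(\sigma^-,l)$ for every $l$.

A type determines a color by following $\sigma^-$ back. For $j>r$, it also stores at each port the states of steps $j-r+1,\dots,j-1$, which describe the other nodes of that hyperedge. We unfold this information recursively, omitting the port by which a node was reached. In this way, a type of step $j$ determines a colored view of radius $\lfloor(j-1)/r\rfloor$.

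**Transitions.** A *rule* for step $j$ is a probability kernel $\kappa_j(Y,O\mid m_{j-1})$. Suppose the transitions of the earlier steps have been defined. The rule is *balanced* if $Y$ has distribution $\nu_j$ whenever the process is started from a state of step $j-r$. This must hold for every such state, whether reachable or not. A balanced rule defines the transition from $m_{j-1}$ to $m_j$ as follows.

1. If $j>r$, write $m_{j-r}=(\sigma^-,k)$. Otherwise, draw a color $\sigma^-$ and a port $k$ uniformly and independently.
2. Put $m^{(k)}=m_{j-1}$ and draw $(Y,O^{(k)})$ from $\kappa_j(\cdot\mid m_{j-1})$.
3. Independently for each $l\ne k$, run the process from $(\sigma^-,l)$, or from $m_0$ if $j\le r$, to a state $m^{(l)}$ of step $j-1$. Then draw $(Y',O^{(l)})$ from $\kappa_j(\cdot\mid m^{(l)})$. Condition this whole experiment on $Y'=Y$.

The new state is $(\sigma,k)$, and we write $Y_j=Y$ and $O_j=O^{(k)}$. The following three lemmas hold for any balanced rules.

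**Lemma 4.1.** *The port of $m_j$ is uniform and independent of its type.*

*Proof.* We use induction on $j$. The event on which we condition in item 3 has probability $\nu_j(Y)$. Let $P_l$ be the probability that the unconditioned run for port $l$ reaches $m^{(l)}$. Then
$$\Pr[m_j=(\sigma,k)]=\frac{\Pr[\sigma^-]}{\Delta}\;\nu_j(Y)\prod_{l=1}^{\Delta}\frac{P_l\,\kappa_j(Y,O^{(l)}\mid m^{(l)})}{\nu_j(Y)},$$
which does not depend on $k$. □

**Lemma 4.2.** *If $q\ge\Delta(r\Delta)^{2T}\zeta^{-(r\Delta)^{T+1}}$, the view determined by the type of $m_j$ is rainbow with probability at least $1-1/\Delta$.*

*Proof.* Erase all labels and notes, and compare the result with the process that never conditions. In that process, different nodes of a view get their colors from different independent draws. Its view thus has a repeated color with probability at most $(r\Delta)^{2T}/q$.

One conditioning raises the probability of an outcome by a factor of at most $1/\zeta$. The number $N_j$ of conditionings in transition $j$, including nested ones, satisfies
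$$N_j\le\Delta(1+N_{j-1}+\dots+N_{j-r+1}),$$
where $N_i=0$ for $i\le0$. Hence $N_j\le(r\Delta)^j$ and $\sum_jN_j\le(r\Delta)^{T+1}$. □

**Lemma 4.3.** *Suppose there are at most $V$ states of step $T$, and let $\varphi$ be a real function on them. There is a colored instance with at most $n_0=2r^2(V!)^2$ nodes, with a state $m_T(e)$ for each hyperedge $e$, such that:*

*(a) if $e$ is attached to port $k$ of $v$ and step $j$ belongs to the part of $v$, then $m_j(e)=(\sigma_j(v),k)$, where $\sigma_j(v)$ does not depend on $e$;*

*(b) the view determined by $\sigma_j(v)$ is the true view of $v$ of that radius;*

*(c) the average of $\varphi(m_T(e))$ over all hyperedges is at most $\mathrm E[\varphi(m_T)]$.*

*Proof.* Call the types of the last $r$ steps *final*. Consider the probability vectors on states of step $T$ with the following property: for each final type $\sigma$, the total weight of the states that equal or descend from $(\sigma,k)$ is the same for all $k$. These vectors form a polytope defined by coefficients $0,\pm1$. By Lemma 4.1, it contains the distribution of $m_T$. Take a vertex that minimizes the mean of $\varphi$. By Cramer's rule, its entries have a common denominator of at most $V!$.

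Multiply by this denominator, and create the resulting number of hyperedges for each state. For a final type $\sigma$, the number $n_\sigma$ of hyperedges that record $(\sigma,k)$ is independent of $k$. Create $n_\sigma$ nodes of type $\sigma$, with the color of $\sigma$, and attach these hyperedges bijectively to their ports $k$.

This gives (c). It also gives (a), because a type determines the earlier types of its node. By (a), the state stored at port $l$ of $\sigma_j(v)$ is $m_{j-1}(e)$ for the hyperedge $e$ actually attached there. So (b) follows by induction on the radius.

It remains to ensure that two nodes share at most one hyperedge. Number the hyperedges $e=1,2,\dots$ and choose a prime $p$ with $rV!<p\le2rV!$. Make copies $(v,z)$ and $(e,z)$ for all $z\in\mathbb Z_p$. If $v$ is the node of $e$ in part $a$, let $(e,z)$ contain $(v,z+ae)$. Views and frequencies are unchanged, and any two nodes of a hyperedge now determine $e$ and $z$. □

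## 5 The Lower Bound

Until Theorem 5.7, we assume that $\Delta$ exceeds a large absolute constant, that $3\le r\le\Delta^{1/100}$, and that $\ln\Delta\le t\le\ln^2\Delta$. Fix a map $\mathcal A$ from rainbow views of radius $t$ to ports.

The types of steps $rt+1,\dots,rt+r$ determine the radius-$t$ views of the $r$ nodes of our hyperedge. Call the hyperedge *selected* if one of these views is rainbow and $\mathcal A$ maps it to the port of the hyperedge. Put
$$X=1/\Delta+\mathbf 1[\text{selected}].$$
Lemma 4.1 gives $\mathrm E[X]\le(r+1)/\Delta$.

Here is the plan. On a selected hyperedge, the conditional expectation of $X$ grows by a factor of at least $\Delta/(r+1)$ during the process. Each node adds the logarithm of part of this growth to random noise and stores an upper bound on the sum in its label. It also reports a blurred copy of the noise to each other node. The labels of a node are independent, so their sums fluctuate only on the scale $\sqrt t$. A growth of order $\ln\Delta$ must then show up in the labels of the node or in those of the receivers. However, a node cannot use the growth in its own steps, nor the growth explained by the reports it receives. We show that these exceptions can rarely hide nearly all the growth from three nodes at once.

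### The rules

The conditional expectations depend on the rules. We therefore start from arbitrary *predictions* $x_1,\dots,x_T$, where $x_j$ maps the states of step $j$ to $[1/\Delta,2]$. Let $\langle z\rangle$ denote $z$ rounded down to a multiple of $1/T$ and clipped to $[-\Delta,\Delta]$.

We define the rules in order of $j$. The note $O_j$ will have an entry $O_{j,b}$ for each part $b$ that does not own step $j$. Once transition $j$ is defined, we set
$$g_j=\frac{x_j(m_j)}{\mathrm E[x_j(m_j)\mid m_{j-1}]},\qquad
f_{j,b}=\begin{cases}g_j&\text{if step $j$ belongs to $b$,}\\ \mathrm E[g_j\mid m_{j-1},O_{j,b}]&\text{otherwise.}\end{cases}$$
These quantities are positive and have mean 1 given $m_{j-1}$. Conditioning on a state always means starting the process from it.

Now let step $j$ belong to part $a$, and let $I_j=\{i\ge1: j-r<i<j\}$. Define
$$R_j=\prod_{i\in I_j}\frac{g_i}{f_{i,a}},\qquad \mathcal G_j=\big(m_{j-r},(O_{i,a})_{i\in I_j}\big),\qquad S_j(z)=\mathrm E\big[\min\{1,R_je^{-z}\}\mid\mathcal G_j\big].$$
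All three are determined by $m_{j-1}$. The rule draws fresh independent variables $\xi_j$ and $\eta_{j,b}$, $b\neq a$. Here $\xi_j$ is exponential with mean 1, and $\eta_{j,b}$ has density $\psi(z)=e^{-|z|/60}/120$. It then sets
$$W_j=-\ln S_j(\xi_j+\ln R_j),\qquad O_{j,b}=\langle\xi_j+\eta_{j,b}\rangle,$$
$$Y_j=\Big(\langle W_j\rangle,\ \big(\langle\eta_{j,b}\rangle\big)_{b\ne a},\ (O_{i,a})_{i\in I_j}\Big).$$

Let $\nu_j$ be the distribution under which all entries of $Y_j$ are independent, with the three kinds of entries distributed as $\langle\xi\rangle$, $\langle\eta\rangle$, and $\langle\xi+\eta\rangle$. It does not depend on the predictions. Each possible value of an entry has probability at least $e^{-\Delta}/T$, so we may take $\zeta=(e^{-\Delta}/T)^{2r}$. We let $q$ be the smallest integer allowed by Lemma 4.2.

**Lemma 5.1.** *The rules are balanced, and $W_j\ge\xi_j+\ln R_j$.*

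*Proof.* For $i\in I_j$, the entry $O_{i,a}$ is independent of $m_{i-1}$. Given $m_{j-r}$, these entries are thus independent and have the prescribed distribution. By the definition of $f_{i,a}$,
$$\mathrm E\big[\mathbf 1[O_{i,a}=o]\;g_i/f_{i,a}\,\big|\,m_{i-1}\big]=\Pr[O_{i,a}=o].$$
Applying this for $i\in I_j$ in decreasing order gives $\mathrm E[R_j\mid\mathcal G_j]=1$. Hence $S_j(z)\le e^{-z}$, which proves the inequality.

Since $\xi_j$ is exponential, we have $S_j(z)=\Pr[\xi_j+\ln R_j>z\mid\mathcal G_j]$. This function is continuous in $z$. Given $\mathcal G_j$, the variable $S_j(\xi_j+\ln R_j)$ is therefore uniform on $[0,1]$, and $W_j$ is exponential with mean 1. Finally, the $\eta_{j,b}$ are independent of $(\mathcal G_j,W_j)$. □

**Lemma 5.2.** *There are predictions for which $x_j(m_j)=\mathrm E[X\mid m_j]$ holds for all steps and all states.*

*Proof.* We show by induction on $j$ that the transition probabilities depend continuously on the predictions. Suppose this holds before step $j$. Every value of a note entry has a fixed positive probability, so $R_j$ and $S_j$ are continuous in the predictions.

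The function $S_j$ is strictly decreasing wherever it is below 1. For $w>0$, the equation $S_j(z)=e^{-w}$ thus has a unique solution $z_w$, which is also continuous in the predictions. The event $W_j\ge w$ is the event $\xi_j\ge z_w-\ln R_j$. Since $\xi_j$ has a density, $\kappa_j$ is continuous. Conditioning divides only by the constants $\nu_j(Y)$, so transition $j$ is continuous as well.

Replacing each $x_j$ by $\mathrm E[X\mid m_j]$ is therefore a continuous map from a finite-dimensional cube to itself. Brouwer's theorem gives a fixed point. □

From now on we use these predictions. Since $m_{r(t+1)}$ determines $X$, we have
$$\prod_{j=1}^Tg_j=\frac X{\mathrm E[X]},\qquad\text{and}\qquad g_j=f_{j,b}=1\ \text{ for } j>r(t+1).\tag{1}$$

### Analysis

Let $\lambda=(\ln\Delta)/36$, and let $J_a$ be the set of the first $t+2$ steps of part $a$. The node of part $a$ is *typical* if no entry of its labels equals $\pm\Delta$ and, for all $b\ne a$,
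$$\sum_{j\in J_a}\langle W_j\rangle\le t+2+\lambda,\qquad\sum_{j\in J_a}\langle\eta_{j,b}\rangle\le\lambda,\qquad\sum_{j\in J_b}O_{j,a}\ge t+2-\lambda.\tag{2}$$
Every term in (2) is an entry of one of the node's $t+3$ labels. Being typical is thus a property of its final type.

**Lemma 5.3.** *For an absolute constant $c_1>0$, each node is atypical with probability at most $2r\,e^{-c_1\ln^2\Delta/t}+1/\Delta$.*

*Proof.* The label $Y_j$ has distribution $\nu_j$ given $m_{j-r}$, and $m_{j-r}$ determines the node's earlier labels. So all entries of all its labels are independent. The probability that one of them equals $\pm\Delta$ is $O(rt\,e^{-\Delta/60})\le1/\Delta$.

Up to clipping and a total rounding error of at most 1, each of the $2r-1$ sums in (2) is distributed as a sum of $t+2$ independent copies of $\xi$, $\eta$, or $\xi+\eta$. These variables have means $1,0,1$ and exponential tails. Bernstein's inequality bounds the probability of a one-sided deviation by $\lambda-1$ by $e^{-\Omega(\min\{\lambda,\lambda^2/t\})}$. The claim follows because $t\ge\lambda$. □

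Write $F_a=\prod_{j=1}^Tf_{j,a}$ for the growth that part $a$ cannot use.

**Lemma 5.4.** *Almost surely, if the hyperedge is selected and its nodes in two different parts $a,b$ are typical, then*
$$F_a\ge\frac{\Delta^{11/12}}{e(r+1)}.$$

*Proof.* Lemma 5.1 gives
$$\sum_{j\in J_a}\ln R_j\ \le\ \sum_{j\in J_a}\big(W_j+\eta_{j,b}-(\xi_j+\eta_{j,b})\big).$$
We apply the first two inequalities of (2) at the node of part $a$, and the third at the node of part $b$. Nothing has been clipped, so the right-hand side is at most $3\lambda+2(t+2)/T\le3\lambda+1$.

The sets $I_j$ with $j\in J_a$ are disjoint, and together they contain every step up to $r(t+1)$ that does not belong to $a$. On the steps of $a$, we have $g_i=f_{i,a}$. By (1),
$$\prod_{j\in J_a}R_j=\frac{X}{\mathrm E[X]\,F_a}\ge\frac{\Delta}{(r+1)F_a}.$$
The claim follows from $e^{3\lambda}=\Delta^{1/12}$. □

**Lemma 5.5.** *For three different parts $a,b,c$, we have $\mathrm E\big[(F_aF_bF_c)^{2/5}\big]\le1$.*

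*Proof.* It suffices to show that $\mathrm E[(f_{j,a}f_{j,b}f_{j,c})^{2/5}\mid m_{j-1}]\le1$ for every $j$. We fix $m_{j-1}$. By symmetry, we may assume that step $j$ belongs to neither $b$ nor $c$.

We first show that $O_{j,b}$ and $O_{j,c}$ are nearly independent. The ratio $\psi(z-\xi)/\psi(z)$ lies between $e^{-\xi/60}$ and $e^{\xi/60}$, and $\mathrm E[e^{s\xi}]=1/(1-s)$ for $s<1$. Hence the joint density of $\xi_j+\eta_{j,b}$ and $\xi_j+\eta_{j,c}$, divided by the product of their densities, lies between
$$\frac{(59/60)^2}{62/60}>\frac{11}{12}\qquad\text{and}\qquad\frac{(61/60)^2}{58/60}<\frac{13}{12}.$$
The same bounds hold for the probabilities after rounding and clipping. For any functions $u$ of $O_{j,b}$ and $u'$ of $O_{j,c}$, it follows that
$$\mathrm{Cov}(u,u')=\mathrm{Cov}(u-1,u'-1)\le\tfrac1{12}\,\mathrm E|u-1|\;\mathrm E|u'-1|.\tag{3}$$

Let $f=f_{j,b}$, and define $h\in[0,1]$ by $h^2=1-(\mathrm E\sqrt f)^2$. Since $\mathrm E[f]=1$, the Hölder and Cauchy–Schwarz inequalities give
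$$\mathrm E[f^{2/3}]\le(\mathrm E\sqrt f)^{2/3}\le1-h^2/3,$$
$$\mathrm E|f^{2/3}-1|\le\mathrm E|f-1|\le\|\sqrt f-1\|_2\,\|\sqrt f+1\|_2=2h.$$
Define $h'$ in the same way from $f'=f_{j,c}$, and assume without loss of generality that $h'\le h$. By (3),
$$\mathrm E[(ff')^{2/3}]\le1-h^2/3+hh'/3\le1.$$
One more application of Hölder's inequality yields
$$\mathrm E\big[(f_{j,a}ff')^{2/5}\big]\le\mathrm E[f_{j,a}]^{2/5}\;\mathrm E\big[(ff')^{2/3}\big]^{3/5}\le1.\qquad\square$$

Call the hyperedge *exceptional* if it is selected and has at least three typical nodes.

**Lemma 5.6.** *The hyperedge is exceptional with probability at most $\Delta^{-21/20}$.*

*Proof.* Suppose that it is selected and that its nodes in parts $a,b,c$ are typical. Lemma 5.4 gives
$$(F_aF_bF_c)^{2/5}\ge\Delta^{11/10}\big/\big(e(r+1)\big)^{6/5}.$$
We use Lemma 5.5, Markov's inequality, and a union bound over the triples. The probability is at most $r^3(e(r+1))^{6/5}\Delta^{-11/10}$, which is small enough because $r\le\Delta^{1/100}$. □

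We now return to identifiers. Let $\mathrm{tow}_0(\Delta)=\Delta$ and $\mathrm{tow}_{i+1}(\Delta)=2^{\mathrm{tow}_i(\Delta)}$.

**Theorem 5.7.** *There are absolute constants $c_0>0$ and $C\in\mathbb N$ with the following property. Let $r\ge3$, $\Delta\ge2$, and $t\ge\ln\Delta$, and let $n\ge\mathrm{tow}_C(\Delta)$ be a multiple of $r$. Suppose that*
$$\varepsilon:=C\,r\,e^{-c_0\ln^2\Delta/t}<1.$$
*Consider any deterministic $t$-round algorithm in which every node picks one of its hyperedges. Then there are an instance on $n$ nodes and a set $B$ of at most $\varepsilon n$ nodes such that no hyperedge is picked by three nodes outside $B$.*

*Proof.* Take $c_0=\min\{c_1,1/100\}$ and $C$ large. Then $\varepsilon<1$ implies the assumptions made at the start of this section. We have $T\le\Delta$, and both the number of states and the number of colored views are at most some $V\le\mathrm{tow}_{O(1)}(\Delta)$. Let $n_0$ be as in Lemma 4.3. None of $q$, $V$, and $n_0$ depends on the algorithm.

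*From identifiers to colors.* Put $K=\Delta^V$ and $L=2qn_0^2K^{n_0^q}$. Split any $qL$ identifiers into $q$ classes of size $L$, one for each color. A choice of one identifier per class turns the algorithm into a map from rainbow views to ports. (On views that occur in no instance, we fix its output arbitrarily.) Some map $\mathcal A$ arises from at least a fraction $1/K$ of the choices.

Draw $n_0$ identifiers independently from each class. By Jensen's inequality, applied once per class, all $n_0^q$ choices among the drawn identifiers give $\mathcal A$ with probability at least $K^{-n_0^q}$. An identifier is drawn twice with probability at most $qn_0^2/L$, which is smaller. So there are $n_0$ distinct identifiers for each color such that every choice among them gives $\mathcal A$.

*A hard instance on at most $n_0$ nodes.* Run the process of this section against $\mathcal A$. Let $\varphi(m_T)$ be the fraction of the $r$ nodes that are atypical or whose radius-$t$ view is not rainbow, plus $\Delta$ if the hyperedge is exceptional. By Lemmas 4.2, 5.3, and 5.6,
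$$\mathrm E[\varphi]\le2r\,e^{-c_1\ln^2\Delta/t}+2/\Delta+\Delta^{-1/20}\le\varepsilon/2.$$
Take the instance of Lemma 4.3, and give its nodes distinct identifiers from the sets chosen for their colors. At each node with a rainbow view, the algorithm now acts as $\mathcal A$ does.

Let $B$ consist of the nodes that are atypical, have a view that is not rainbow, or lie in an exceptional hyperedge. By regularity, the fraction of nodes in $B$ is at most the average of $\varphi$, and hence at most $\varepsilon/2$. A hyperedge picked by three nodes outside $B$ would be exceptional, which contradicts the definition of $B$.

*Reaching $n$ nodes.* Repeat this construction as long as at least $qL+2r^2\Delta$ identifiers are unused. Then $rs$ identifiers remain for some $s\ge2r\Delta$. On these, build the instance with nodes $(a,z)\in[r]\times\mathbb Z_s$ and hyperedges $\{(a,z+ak):a\in[r]\}$ for $z\in\mathbb Z_s$ and $k\in[\Delta]$. Put all its nodes into $B$. Since $qL+2r^2\Delta\le\mathrm{tow}_{O(1)}(\Delta)$, this adds at most $n/\Delta\le\varepsilon n/2$ nodes. The disjoint union of all these instances proves the theorem. □

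## 6 Covering and Packing

In this section, $c>0$ is a sufficiently small absolute constant, and $n$ is any multiple of $r$ with $n\ge\mathrm{tow}_C(\Delta)$. For $2\le\alpha\le\Delta^c$ and $r=O(\alpha)$, Theorem 5.7 applies with $\varepsilon\le1/(10\alpha)$ for some $t=\Omega(\log^2\Delta/\log\alpha)$.

**Theorem 6.1.** *Let $2\le\alpha\le\Delta^c$. On instances of rank three, every deterministic $\alpha$-approximation of maximum matching takes $\Omega(\log^2\Delta/\log\alpha)$ rounds.*

*Proof.* Let matched nodes pick their matching hyperedge, and let the other nodes pick port 1. In the instance of Theorem 5.7, every hyperedge of the matching meets $B$. The matching thus has size at most $n/(10\alpha)$. On the other hand, there are $n\Delta/3$ hyperedges, and each meets at most $3\Delta$ of them, including itself. So every maximal matching has size at least $n/9$. □

**Theorem 6.2.** *For $3\le r\le\Delta^c$, a deterministic algorithm needs $\Omega(\log^2\Delta/\log r)$ rounds to find a cover within a factor $r/3$ of the LP value. For fixed $r\ge3$ and $\gamma>0$, and all sufficiently large $\Delta$, it needs $\Omega(\log^2\Delta)$ rounds to approximate the minimum cover within a factor $r/2-\gamma$.*

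*Proof.* Let every node pick a hyperedge of the cover that contains it. Each hyperedge is picked by at most two nodes outside $B$, so the cover has size at least $(1-\varepsilon)n/2$. Taking $\varepsilon\le1/4$ proves the first claim.

For the second claim, we use the following case of Pippenger's theorem [2, Section 4.7]. For fixed $r$, a $\Delta$-regular $r$-uniform hypergraph in which two nodes share at most one hyperedge has a cover of size $(1+o(1))n/r$. The error term tends to zero as $\Delta\to\infty$, uniformly in $n$. The approximation ratio is therefore at least $(1-\varepsilon-o(1))r/2$. We take $\varepsilon\le\gamma/r$, which allows $t=\Omega(\log^2\Delta)$. □

**Theorem 6.3.** *Let $2\le\alpha\le\Delta^c$, $r=\lceil9\alpha\rceil$, and $N=2n\Delta/r$. A deterministic algorithm that finds a dominating set of size at most $\alpha N/\Delta$ in every $\Delta$-regular bipartite graph on $N$ nodes takes $\Omega(\log^2\Delta/\log\alpha)$ rounds.*

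*Proof.* Choose positive integers $d_1,\dots,d_r$ with sum $\Delta$. In the incidence graph of an instance, replace every node of part $a$ by $d_a$ copies. The result is a $\Delta$-regular bipartite graph with $N$ nodes. The instance can simulate it with constant overhead and $O(\log N)$-bit identifiers.

Let $D$ be the computed dominating set. A node of the instance picks one of its hyperedges in $D$ if there is one. Otherwise its copies lie in $D$, and it picks port 1. At most $|D|$ hyperedges are picked in this way. With $\varepsilon\le1/2$, Theorem 5.7 gives $|D|\ge n/4=rN/(8\Delta)>\alpha N/\Delta$. □

Every $\Delta$-regular graph has a dominating set of size $O(N\log\Delta/\Delta)$ [2]. Theorem 6.3 therefore gives $\Omega(\log^2\Delta/\log\log\Delta)$ for every approximation ratio that is polylogarithmic in $\Delta$.

**Remark 1.** The method of [8, 13] nearly attains the trade-off of Theorem 6.1. For a set $M$ of hyperedges, let $p(M)$ count its intersecting pairs, and let $\delta\le1/8$. After $O(\log^*n)$ rounds of preprocessing, $O(1/\delta+\log^*\Delta)$ rounds suffice to split $M$ into $O(1/\delta)$ classes with at most $\delta\,p(M)$ intersecting pairs inside classes [13]. Now keep each hyperedge with probability $1/2$, and fix these choices class by class using conditional expectations. For any given $u,v\ge0$, this gives $M'\subseteq M$ with
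$$u|M'|-v\,p(M')\ \ge\ \tfrac u2|M|-v\big(\tfrac14+\delta\big)p(M).$$
Start with all hyperedges and repeat this $k=O(\log\Delta)$ times, where $k$ is minimal with $(1/2+2\delta)^k\le1/(3\Delta)$. Chaining the inequalities, with $u=v=1$ in the last one, gives $|M|-p(M)\ge e^{-4\delta k}n/36$. Deleting one hyperedge from each intersecting pair leaves a matching of at least this size. With $\delta=\Theta(\log\alpha/\log\Delta)$, this is an $O(\alpha)$-approximation in $O(\log^2\Delta/\log\alpha+\log\Delta\log^*\Delta+\log^*n)$ rounds.

**Remark 2.** Some assumption on $n$ is necessary. A maximal independent set in the line graph is a 3-approximate matching in rank three, and it can be found deterministically in $\tilde O(\log^{5/3}n)$ rounds [12]. For $\alpha=3$, the bound of Theorem 6.1 thus fails if $n$ is polynomial in $\Delta$.

## 7 Conclusion

On large networks, the constant-time randomized rounding of [19] cannot be replaced by a deterministic procedure with $o(\log^2\Delta)$ rounds. For packing, this holds as soon as variables occur in three constraints, and the bound is tight. For covering with sets of a large fixed size, it matches the algorithm of [8] up to factors polynomial in $\log\log\Delta$.

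Two questions remain open. The first is whether the bounds already hold on networks of size $2^{\mathrm{polylog}\,\Delta}$, which would give polylogarithmic lower bounds in $n$. The second concerns covering with growing set size $r$, where our bound $\Omega(\log^2\Delta/\log r)$ and the upper bound $\tilde O(\log r\log^2\Delta+\log^*n)$ differ in their dependence on $r$.
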